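# How Much Semi-Bandit Feedback Is Needed? Near-Optimal Polynomial-Time Regret for Contextual Combinatorial Bandits with Subtotal Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In the contextual combinatorial semi-bandit problem with linear payoffs, a learner picks $k$ arms with $d$-dimensional features in each of $T$ rounds and sees all $k$ rewards. Takemura et al. (2021) obtained regret with leading term $\tilde O(d\sqrt{kT})$. We ask how many of these $k$ numbers are needed. Our learner forms at most $m$ disjoint groups of chosen arms and sees only the subtotal of each group. Let $g=\min(k/m,d)$, and suppose that there are polynomially many arms, which may change adaptively. For every constraint that admits efficient linear optimization, we give a polynomial-time algorithm with leading regret term $\tilde O(d^{3/4}g^{3/8}\sqrt{kT})$. Under the planted clique conjecture, this is optimal up to a factor $g^{\varepsilon}$ among all polynomial-time learners whenever $g\ge d^{\Omega(1)}$, even for the cardinality constraint. With unlimited time, $\tilde O(d^{3/4}g^{1/4}\sqrt{kT})$ is achievable. Thus one subtotal per round is statistically sufficient for the rate $d\sqrt{kT}$, whereas the threshold in polynomial time is $k/d^{2/3}$ subtotals.

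## 1 Introduction

| | Upper bound, unlimited time | Upper bound, polynomial time | Lower bound, polynomial time |
|---|---|---|---|
| Known, $m=k$ | $d$ | $d$ (Takemura et al. 2021) | statistical bounds only |
| Known, any $m$ | $d$ (Abbasi-Yadkori et al. 2011) | $d^{3/2}$ (Dani et al. 2008; Abeille and Lazaric 2017) | statistical bounds only |
| This work, any $m$ | $d^{3/4}g^{1/4}$ | $d^{3/4}g^{3/8}$ | $d^{3/4}g^{3/8-\varepsilon}$ (planted clique) |

*Table 1: Coefficient of $\sqrt{kT}$ in the regret for polynomially many arms, without logarithmic factors. Here $g=\min(k/m,d)$, and the lower bound assumes $g\ge d^{\Omega(1)}$.*

We study the role of feedback in the contextual combinatorial semi-bandit problem with linear payoff functions, or CCS problem (Qin et al. 2014; Takemura et al. 2021). In each round the learner is shown $N$ arms with feature vectors and selects a feasible set of $k$ of them. The mean reward of an arm is an unknown linear function of its features. The learner collects the sum of the selected rewards and observes each of them.

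Takemura et al. (2021) proved the regret bound $\tilde O(d\sqrt{kT}+dk)$ for the C²UCB algorithm under partition matroid constraints, and for a modification of it under general constraints. The leading term does not actually require the individual rewards. The total reward of a set is linear in the sum of its features and has noise of order $\sqrt k$. So the linear bandit algorithm of Abbasi-Yadkori et al. (2011) attains $d\sqrt{kT}$ from one number per round. However, it solves a hard optimization problem in each round, while C²UCB needs one linear optimization.

This suggests a question: how much of the semi-bandit feedback does an *efficient* learner need? We let the learner observe $m$ subtotals of its choice. For example, a promotion may be sent to $k$ users with only $m$ distinct coupon codes, with revenue recorded per code. The CCS problem is the case $m=k$.

The closest earlier result concerns $k=1$. Jin (2026) showed that polynomially many adaptively chosen arms give minimax regret $\tilde\Theta(d^{3/4}\sqrt T)$, with an algorithm that does not run in polynomial time. Rates below $d\sqrt{kT}$ do not contradict the lower bound of Takemura et al., which uses $k2^d$ arms. Gopalan (2026) attains the minimax rate for linear bandits on a compact action set with one linear optimization per round. Our lower bound relies on arms that change adaptively. We know of no published regret lower bound for the CCS problem that exploits limits on running time.

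We make two contributions. First, we give an algorithm for every $m$ and for general constraints. It chooses groups by a simple approximation procedure. It also solves the optimization problems of past rounds again with newer data, and uses the answers to correct its estimate.

Second, we show that its exponents are optimal in polynomial time under the planted clique conjecture. Running time is the only restriction on the learner. In particular, the learner may store all past arms and choose its groups in any way.

## 2 Problem Setting

In round $t\in[T]$, the learner observes features $\{x_t(i)\}_{i\in[N]}\subseteq\mathbb R^d$ and a family $S_t$ of $k$-subsets of $[N]$. It chooses a *plan*, which consists of a set $I_t\in S_t$ and disjoint, possibly empty, groups $B_1,\dots,B_m\subseteq I_t$, where $1\le m\le k$. Arm $i$ has reward $r_t(i)=\langle x_t(i),\theta^*\rangle+\eta_t(i)$. The learner observes only the $m$ subtotals $\sum_{i\in B_j}r_t(i)$.

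For any family of vectors or weights, we write $x(B)=\sum_{i\in B}x(i)$. The regret is
$$R(T)=\sum_{t=1}^T\langle x_t(I_t^*)-x_t(I_t),\theta^*\rangle,\qquad I_t^*\in\arg\max_{I\in S_t}\langle x_t(I),\theta^*\rangle .$$
We assume $\|x_t(i)\|_2\le1$ and $\|\theta^*\|_2\le1$. The features and $S_t$ may depend on $\theta^*$, on the past, and on the environment's own randomness, as the analysis of C²UCB also permits.

**Assumption 1.** Given the past and the current features, constraint and plan, the noises $\{\eta_t(i)\}_{i\in I_t}$ are independent, centered and 1-sub-Gaussian.

The learner has an oracle that maximizes $w(I)$ over $I\in S_r$, for any weights $w\in\mathbb R^N$ and any $r\le t$. For explicit constraints such as matroids and matchings, this oracle runs in polynomial time. "Polynomial" refers to $N,d,T$. As is customary in reductions to Gaussian problems, algorithms may use real arithmetic and Gaussian samples; see Ma and Wu (2015) on discretization. The notation $\tilde O$ hides powers of $\iota=\log(2dkNT)$.

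For a plan $P$, let $\Phi(P)\in\mathbb R^{d\times m}$ have columns $x_t(B_j)/\sqrt{|B_j|}$, with a zero column for an empty group. Normalizing the subtotals in the same way gives $y=\Phi(P)^\top\theta^*+\eta$, where $\eta$ has independent 1-sub-Gaussian entries. For $W\succ0$, the *leverage* of $P$ is
$$\mathrm{lev}_W(P)=\operatorname{tr}\big(\Phi(P)^\top W^{-1}\Phi(P)\big).$$

## 3 Searching for Informative Plans

### 3.1 Existing Analyses

C²UCB adds a confidence width to the estimated reward of each arm. The bonus is additive over arms, so one oracle call maximizes the optimistic reward. Takemura et al. (2021) bound the sum of these widths by the growth of a log-determinant, and treat very wide intervals separately.

That argument needs every chosen arm to be observed. With subtotals, the determinant grows according to the leverage of the plan, which is not additive over arms. A group of roughly aligned arms is much more informative than a group of orthogonal arms, and finding one resembles sparse principal component analysis.

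### 3.2 Approximate Search

Let $\kappa=2(1+\log k)$. A *cost* is a function on sets that equals a constant plus a sum of arm weights.

**Lemma 1.** Let $H=\sqrt g$. Given $W\succ0$ and a cost $\Delta$, a polynomial-time procedure $\mathrm{Search}(W,\Delta)$ with at most $N+d+1$ oracle calls returns a plan $P$, with set $I$, such that for all $J\in S_t$,
$$\mathrm{lev}_W(P)-\Delta(I)\ \ge\ \frac1\kappa\max\left(\frac1g\sum_{i\in J}\|x_t(i)\|_{W^{-1}}^2,\ \frac{\|x_t(J)\|^2_{W^{-1}}}{kH}\right)-\Delta(J).$$
With unlimited time, the same holds for $H=1$.

The procedure tries each arm as a test direction, a device also used for sparse principal components (Chan et al. 2016). The factor $H$ is the only difference between our efficient and inefficient algorithms.

## 4 Proposed Algorithm

The algorithm acts on an estimate $\mu_t$, obtained by ridge regression on subtotals to which a correction has been added. To compute the correction, it keeps an online linear optimizer for each past round. These optimizers detect sets that $\mu_t$ undervalued, even when the search could not find those sets at the time.

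Several ingredients are adapted from earlier work. The gap-weighted design in step 2 follows Zhu et al. (2022). The matrices $M_r$ are a form of online decorrelation (Deshpande et al. 2018), and the optimizers use random playout (Rakhlin et al. 2012). Biasing a regression toward high values appears in Zhang (2022), and correcting it along displayed arms appears in Jin (2026).

With a sufficiently large absolute constant $C_0$, set
$$c=\sqrt{dH/g},\qquad \Gamma=(dgH)^{1/4}\sqrt{kT/d},\qquad \alpha=C_0\sqrt\iota,\qquad \sigma=3\alpha\sqrt c,$$
$$\tau=\frac1{6d},\qquad \delta=(kT)^{-3},\qquad \bar n=\lceil20d\iota\rceil,\qquad \Delta_0=\frac{256\,\bar n\kappa kH}{c\Gamma}.$$

**Algorithm 1.** Start with $V_0=\mathrm{Id}$, $\mu_1=0$ and $\mathcal R=\emptyset$. In round $t$:

1. If $\max_{J\in S_t}\sum_{i\in J}\|x_t(i)\|^2_{V_{t-1}^{-1}}>\tau$, call the round *wide*. Play $P=\mathrm{Search}(V_{t-1},0)$. Let $\Phi_t,y_t$ be its matrix and observations, both multiplied by $\min\big(1,\sqrt{\tau/\mathrm{lev}_{V_{t-1}}(P)}\big)$. Go to step 4.

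2. Otherwise, add $t$ to $\mathcal R$, and set $w_t=0$ and $M_t=\mathrm{Id}$. Define
$$\Delta_t(J)=\max_{I\in S_t}\langle x_t(I)-x_t(J),\mu_t\rangle,\qquad P_t^U=\mathrm{Search}(V_{t-1},\Delta_t/\Gamma).$$
Starting from $W=\delta V_{t-1}$, repeat the following. Compute $P=\mathrm{Search}(W,\Delta_t/\Delta_0)$, with set $I$, and let $q(P)=(1+\Delta_t(I)/\Delta_0)^{-1}$. If $q(P)\,\mathrm{lev}_W(P)\le1$, stop. Otherwise append $P$ to a list and add $q(P)\Phi(P)\Phi(P)^\top$ to $W$.

3. Draw $P_t^U$ with probability $1/2$, each listed plan $P$ with probability $q(P)/(2\bar n)$, and otherwise a plan whose set has $\Delta_t=0$. Then, with probability $1/2$, replace the groups by the single group $I_t$. Play the plan and obtain $\Phi_t,y_t$.

4. Set $V_t=V_{t-1}+\Phi_t\Phi_t^\top$ and $G_t=V_t^{-1}\Phi_t$. Write $\Phi_{t,j},G_{t,j}$ for their columns. For $j=1,\dots,m$, compute $p_{t,j}$ from (1) below, and set
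$$a_{t,j}=c\big(y_{t,j}-\langle\Phi_{t,j},\mu_t\rangle\big)-\frac{2c}\Gamma p_{t,j},\qquad w_r\leftarrow w_r+a_{t,j}M_rG_{t,j}\quad(r\in\mathcal R).$$

5. Set $M_r\leftarrow M_r(\mathrm{Id}-cG_t\Phi_t^\top)$ for $r\in\mathcal R$, and
$$\mu_{t+1}=\mu_t+G_t\Big(y_t-\Phi_t^\top\mu_t+\frac c\Gamma p_t\Big).$$

It remains to define $p_{t,j}$. Let $\hat\theta_t=V_{t-1}^{-1}\sum_{s<t}\Phi_sy_s$ be the ordinary ridge estimate, and put
$$\psi_r(w)=\max_{J\in S_r}\Big(\langle x_r(J),w\rangle-\tfrac12\Delta_r(J)\Big),\qquad \Sigma_{t,j}=V_{t-1}^{-1}-c\sum_{i\le j}G_{t,i}G_{t,i}^\top,$$
$$F(a)=\sum_{r\in\mathcal R}\mathbb E_{\xi\sim\mathcal N(0,\Sigma_{t,j})}\,\psi_r\big(w_r+M_r(aG_{t,j}+\sigma\xi)\big).$$
With $o(p)=c\langle\Phi_{t,j},\hat\theta_t-\mu_t\rangle-2cp/\Gamma$, the number $p_{t,j}$ solves
$$p=\frac{F(o(p)+c\alpha)-F(o(p)-c\alpha)}{2c\alpha}\tag{1}$$
to inverse-polynomial accuracy. This computation does not use $y_{t,j}$.

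**Theorem 1.** Algorithm 1 satisfies
$$\mathbb E[R(T)]=\tilde O\big(d^{3/4}(gH)^{1/4}\sqrt{kT}+gd^2k\big).$$
The leading term is therefore $\tilde O(d^{3/4}g^{3/8}\sqrt{kT})$ with polynomial time and polynomially many oracle calls, and $\tilde O(d^{3/4}g^{1/4}\sqrt{kT})$ with unlimited time.

*Proof sketch.* There are $\tilde O(gd^2)$ wide rounds. In the other rounds, we express the amount by which $\mu_t$ undervalues $I_t^*$ as a linear combination of later prediction errors. The optimizers compete with the coefficients of this combination, at a price $\tilde O(cgkT/\Gamma)$. The design bounds the size of these coefficients, which contributes $\tilde O(dHkT/(c\Gamma))$. The regression and the plans $P_t^U$ contribute $\tilde O(\Gamma d)$. Our choices of $c$ and $\Gamma$ balance the three terms. ∎

## 5 Lower Bounds

We use the planted clique conjecture in the following form; see Brennan et al. (2018) for background.

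**Assumption 2.** Fix $\varepsilon>0$, and let $K\le n^{1/2-\varepsilon}$. Every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing $G(n,1/2)$ from the same graph with a clique planted on $K$ random vertices. The algorithm may receive $O(\log n)$ bits of advice, which we use only to specify $d,k,m,T$.

The proof has two parts. The first hides a cluster of $k$ arms, even from an algorithm that sees a noisy copy of the cluster's direction. Given unit vectors $a(1),\dots,a(N)$, let $\Lambda=\log^6n$, and call $B\subseteq[N]$ *heavy* if
$$\|a(B)\|^2>\Lambda|B|(1+|B|/n).$$

**Lemma 2.** Suppose Assumption 2 holds, and fix $\varepsilon\in(0,1/10)$. Let $n\le\min(d,k)$, $\max(d,k)\le n^{O(1)}$ and $\gamma=n^{1/4-\varepsilon}$. One can sample in polynomial time unit vectors $a(1),\dots,a(N),v\in\mathbb R^d$, with $N\le n^{O(1)}$, and a $k$-set $J$, with the following properties as $n\to\infty$.

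(a) With probability $1-o(1)$, we have $\|a(J)-k\beta v\|\le k\sqrt{\Lambda/n}$ for some $\beta\ge n^{-1/4-\varepsilon}$.

(b) Give a polynomial-time algorithm the vectors $a(i)$ and a hint $h\sim\mathcal N(\gamma v,\mathrm{Id})$. It has probability $o(1)$ of outputting either a heavy set, or a matrix $Q$ with $\|Q\|_F^2\le dn^{-5\varepsilon}$ and $v^\top Qv\ge1/100$.

The arms are entrywise products of rows of an adjacency matrix, in the spirit of amplification by graph products (Manurangsi et al. 2021). The hint is produced by a variant of the rejection and cloning techniques of Ma and Wu (2015) and Brennan et al. (2018).

The second part turns hidden clusters into regret.

**Theorem 2.** Suppose Assumption 2 holds. Fix $\varepsilon>0$, $C\ge3$ and any polynomial-time learner. Let $d$ be sufficiently large, $k\le d^C$, $g\ge d^{1/C}$ and $d^3\le T\le d^C$. There is an instance with $N\le d^{O(1)}$, $S_t=\{I\subseteq[N]:|I|=k\}$ and standard Gaussian noise on which
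$$\mathbb E[R(T)]\ge d^{3/4}g^{3/8-\varepsilon}\sqrt{kT}.$$

*Proof sketch.* As in Jin (2026), we divide time into epochs and correlate a hidden direction with the current posterior error. The new difficulty is that the learner makes adaptive measurements which depend on the hidden clique, and a reduction must answer them without knowing the clique. We shrink the features along directions that have already been measured. All feedback in an epoch can then be generated exactly from one isotropic Gaussian hint. By Lemma 2, the learner can neither find the cluster nor shrink its direction appreciably. ∎

The two theorems match up to $g^\varepsilon$ and logarithmic factors when $kd^4\le T\le d^{O(1)}$. Since $d^{3/4}g^{3/8}=d$ at $g=d^{2/3}$, they answer our question.

**Corollary 1.** Let $N$ and $T$ be polynomial in $d$, with $T\ge kd^4$. Regret $\tilde O(d\sqrt{kT})$ is achievable with one subtotal per round in unlimited time, and with $\lceil k/d^{2/3}\rceil$ subtotals in polynomial time. Under Assumption 2, for any fixed $\varepsilon>0$, no polynomial-time learner guarantees it with $m\le k/d^{2/3+\varepsilon}$ subtotals.

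## 6 Conclusion

Under the planted clique conjecture, we have determined the exponents of the best polynomial-time regret between one subtotal and full semi-bandit feedback. Aggregation creates a gap of at least $g^{1/8-\varepsilon}$ between efficient and unrestricted learners.

Some questions remain. We have not shown that the unlimited-time bound is tight for intermediate $m$. Our additive term $gd^2k$ exceeds the term $dk$ of Takemura et al. (2021), so the regime $k\gg T$ is not settled. The lower bound does not cover arms fixed in advance. Finally, the running time of Algorithm 1 is a large polynomial, and we have not implemented it.

## Appendix A: Proofs

### A.1 Known Results

**Lemma 3** (Abbasi-Yadkori et al. 2011, Theorem 2). Let $y_i=\langle\phi_i,\theta^*\rangle+\eta_i$, where $\phi_i$ is predictable, $\eta_i$ is conditionally 1-sub-Gaussian, and $\|\theta^*\|\le1$. With probability at least $1-\delta'$, every prefix of the sequence satisfies
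$$\Big\|V^{-1}\sum_i\phi_iy_i-\theta^*\Big\|_V\le1+\sqrt{\log\det V+2\log(1/\delta')},\qquad V=\mathrm{Id}+\sum_i\phi_i\phi_i^\top .$$

**Lemma 4** (Rudelson and Vershynin 2008; Foucart and Rauhut 2013, Theorem 12.31). Let $\chi_1,\dots,\chi_M$ be orthonormal functions on a probability space, with $|\chi_i|\le1$. For independent samples $\omega_1,\dots,\omega_n$, let $a(i)=n^{-1/2}(\chi_i(\omega_j))_{j\le n}$. There is an absolute constant $C_1$ such that, if $n\ge C_1s\log^4M$, then with probability at least $1-M^{-\log^3M}$ we have $\|a(B)\|^2\le2|B|$ for all $|B|\le s$.

### A.2 Proof of Lemma 1

Choose $v(i)\in\mathbb R^d$ with $\langle v(i),v(j)\rangle=x_t(i)^\top W^{-1}x_t(j)$. Consider the weight $w_0(i)=(m/k)\|v(i)\|^2$ and the weights $w_u(i)=\langle u,v(i)\rangle^2$. Here $u$ ranges over the standard basis and the normalized nonzero vectors $v(j)$.

For each such $w$ and each $k$-set $I$, we can form groups with leverage at least $w(I)/\kappa$. For $w_0$, take the $m$ longest vectors as singletons. For $w_u$, keep those arms whose values $\langle u,v(i)\rangle$ have the sign that carries at least half of $w_u(I)$. Sort their absolute values as $b_1\ge b_2\ge\cdots$. The group of the first $j$ arms has leverage at least $jb_j^2$, and
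$$\sum_jb_j^2\le(1+\log k)\max_jjb_j^2 .$$

The procedure maximizes $w(I)/\kappa-\Delta(I)$ for each $w$, forms these groups, and returns the best plan.

Fix $J$, and let $\Theta=\sum_{i\in J}\|v(i)\|^2$, which we may assume is positive. The weight $w_0$ and the standard basis give $\max_ww(J)\ge\Theta/g$. The other directions give
$$\Theta\max_ww(J)\ \ge\ \sum_{i,j\in J}\langle v(i),v(j)\rangle^2\ \ge\ \|v(J)\|^4/k^2 .$$
Multiplying the two bounds gives $\max_ww(J)\ge\|v(J)\|^2/(k\sqrt g)$, as required.

With unlimited time, we also try every $J\in S_t$ with the single group $J$. This plan has leverage $\|v(J)\|^2/k$. ∎

### A.3 Proof of Theorem 1

**Basic bounds.** Let $\ell_t=\operatorname{tr}(\Phi_t^\top V_{t-1}^{-1}\Phi_t)$. By Cauchy–Schwarz, a plan with set $I$ has $\mathrm{lev}_W\le\sum_{i\in I}\|x_t(i)\|^2_{W^{-1}}$. Hence $\ell_t\le\tau$ in every round. Since $\det V_t\ge(1+\ell_t)\det V_{t-1}$ and $\log\det V_T\le d\iota$,
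$$\sum_t\ell_t\le2d\iota.\tag{2}$$
A wide round has $\ell_t\ge\tau/(\kappa g)$ by Lemma 1. So there are at most $12\kappa\iota gd^2$ wide rounds, each with regret at most $2k$.

In step 2, each addition at least doubles $\det W$, and after $n$ additions $W\preceq(\delta+n)V_{t-1}$. Thus $2^n\le(1+n/\delta)^d$, and the loop stops before $\bar n$ additions. Let $W_t$ be the final matrix, and let $\mathbb E_t$ condition on everything before the draw in step 3. For $t\in\mathcal R$ and all $J\in S_t$,
$$\|x_t(J)\|^2_{W_t^{-1}}\le\kappa kH\Big(1+\frac{\Delta_t(J)}{\Delta_0}\Big),\qquad \mathbb E_t[\Phi_t\Phi_t^\top]\succeq\frac{W_t-\delta V_{t-1}}{4\bar n}.\tag{3}$$

Let $L_t=\Phi_t^\top G_t$. We have $L_t\succeq0$, $\operatorname{tr}L_t\le\ell_t$ and $1\le c\le d$, so $cL_t\preceq\mathrm{Id}/6$. Consequently
$$0\preceq(\mathrm{Id}-cG_t\Phi_t^\top)V_t^{-1}(\mathrm{Id}-c\Phi_tG_t^\top)=V_t^{-1}-2cG_tG_t^\top+c^2G_tL_tG_t^\top\preceq V_{t-1}^{-1}-cG_tG_t^\top.\tag{4}$$
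This shows $\Sigma_{t,j}\succeq0$. By induction it also gives $M_rV_{t-1}^{-1}M_r^\top\preceq\mathrm{Id}$ during round $t$. Therefore the convex function $F$ is $kT$-Lipschitz.

**Comparator.** For $t\in\mathcal R$, put $x_t^*=x_t(I_t^*)$ and $\Delta_t^*=\Delta_t(I_t^*)$. In wide rounds put $x_t^*=0$. Starting from $U_1=0$, define
$$\tilde U_t=U_t+x_t^*,\qquad p_t^*=G_t^\top\tilde U_t,\qquad U_{t+1}=\tilde U_t-c\Phi_tp_t^*.$$
During step 4 of round $t$ we have $\tilde U_t=\sum_{r\in\mathcal R}M_r^\top x_r^*$, so $\|\tilde U_t\|_{V_{t-1}^{-1}}\le kT$. Also let $z_t=\theta^*-\mu_t$ and $e_t=\Phi_t^\top z_t$. Then $y_t-\Phi_t^\top\mu_t=e_t+\eta_t$, where $\eta_t\in\mathbb R^m$ is the normalized noise.

**Claim 1.**
$$\mathbb E\Big[\|U_{T+1}\|^2_{V_T^{-1}}+\frac c2\sum_t\|p_t^*\|^2\Big]\le1+\frac\Gamma{16}\Big(\Delta_0T+\mathbb E\sum_{t\in\mathcal R}\Delta_t^*\Big).$$

*Proof.* Let $f_t=V_{t-1}^{-1}\tilde U_t$, which is determined before the draw. By (4),
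$$\|U_{t+1}\|^2_{V_t^{-1}}+c\|p_t^*\|^2\le\|\tilde U_t\|^2_{V_{t-1}^{-1}}\le\|U_t\|^2_{V_{t-1}^{-1}}+2\langle x_t^*,f_t\rangle .$$
Since $p_t^*=(\mathrm{Id}+\Phi_t^\top V_{t-1}^{-1}\Phi_t)^{-1}\Phi_t^\top f_t$, we have $\|p_t^*\|^2\ge\|\Phi_t^\top f_t\|^2/2$. For $t\in\mathcal R$, (3) now gives
$$2\langle x_t^*,f_t\rangle\le\frac c{16\bar n}\|f_t\|^2_{W_t}+\frac{16\bar n}c\|x_t^*\|^2_{W_t^{-1}}\le\frac c2\mathbb E_t\|p_t^*\|^2+\delta(kT)^2+\frac\Gamma{16}(\Delta_0+\Delta_t^*).$$
Sum over $t$ and take expectations. ∎

For $t\in\mathcal R$, let $\Omega_t=\mathbb E_\xi\,\psi_t(\sigma\xi)$, where $\xi\sim\mathcal N(0,V_{t-1}^{-1})$.

**Claim 2.** Equation (1) can be solved in polynomial time accurately enough that
$$\mathbb E\sum_t\Big\langle p_t^*-p_t,\ ce_t-\frac{2c}\Gamma p_t\Big\rangle\le2+\mathbb E\sum_{t\in\mathcal R}\Big(\Omega_t+\frac12\Delta_t^*\Big).$$

*Proof.* Let $\mathrm{ch}$ be the affine function that agrees with $F$ at $o\pm c\alpha$, and let $Z\sim\mathcal N(0,1)$. We first show
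$$\mathrm{ch}(0)\le\mathbb EF(3c\alpha Z).\tag{5}$$
If $0$ lies outside the interval $[o-c\alpha,o+c\alpha]$, then $\mathrm{ch}(0)\le F(0)$, and Jensen's inequality applies. Otherwise $\mathrm{ch}(0)=\mathbb EF(X)$ for a centered $X$ with $|X|\le2c\alpha$. This is at most $(F(2c\alpha)+F(-2c\alpha))/2$. Conditioning on the sign of $Z$ and using $3\mathbb E|Z|\ge2$ gives (5).

Consider the potential
$$\Psi=\sum_{r\in\mathcal R}\mathbb E_\xi\,\psi_r(w_r+\sigma M_r\xi),$$
where $\xi$ has covariance $V_{t-1}^{-1}$ at the start of round $t$, and $\Sigma_{t,j}$ after substep $j$. Adding $t$ to $\mathcal R$ increases $\Psi$ by $\Omega_t$. Step 5 does not increase it, by (4) and convexity.

Since $\sigma\sqrt c=3c\alpha$, substep $j$ changes $\Psi$ from $\mathbb EF(3c\alpha Z)$ to $F(a_{t,j})$. We have $F\le\mathrm{ch}$ on the interval, and both functions are $kT$-Lipschitz. If (1) holds exactly, (5) bounds the increase by
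$$p_{t,j}a_{t,j}+2kTc\,\big(|y_{t,j}-\langle\Phi_{t,j},\hat\theta_t\rangle|-\alpha\big)_+ .$$
By Lemma 3 and $\|\Phi_{t,j}\|_{V_{t-1}^{-1}}\le d^{-1/2}$, the absolute value exceeds $1+\sqrt\iota+2u$ with probability at most $3e^{-u^2/2}$. For large $C_0$, the second terms therefore have total expectation at most 1.

The difference of the two sides of (1) has a polynomial Lipschitz constant and a zero in $[-kT,kT]$. A single draw of $\xi$ and at most $2T$ oracle calls give an unbiased estimate of the right side that lies in $[-kT,kT]$. Averaging such estimates on a fine grid yields $p\in[-kT,kT]$ with mean squared residual below any prescribed inverse polynomial. Moreover, $\mu_{t+1}=V_t^{-1}\sum_{s\le t}\Phi_s(y_s+cp_s/\Gamma)$, so $\mathbb Ea_{t,j}^2$ has a polynomial bound that does not depend on this accuracy. By Cauchy–Schwarz, the residuals can be made to cost at most 1 in total.

At the end,
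$$\Psi\ge\sum_{r\in\mathcal R}\Big(\langle x_r^*,w_r\rangle-\tfrac12\Delta_r^*\Big)=\sum_{t,j}p^*_{t,j}a_{t,j}-\tfrac12\sum_{r\in\mathcal R}\Delta_r^*.$$
Compare this with the sum of the increases, and substitute $a_t=ce_t+c\eta_t-2cp_t/\Gamma$. The noise terms have mean zero, because $\eta_{t,j}$ is centered given $p_{t,j}$ and $p^*_{t,j}$. ∎

**Claim 3.**
$$\mathbb E\Big[\frac\Gamma2\|z_{T+1}\|^2_{V_T}+\frac\Gamma4\sum_t\|e_t\|^2+c\sum_t\langle p_t,e_t\rangle\Big]\le4\Gamma d\iota+\frac c{4\Gamma}\mathbb E\sum_t\|p_t\|^2 .$$

*Proof.* Let $\zeta_t=e_t+\eta_t+cp_t/\Gamma$, so that $z_{t+1}=z_t-G_t\zeta_t$. Then
$$\|z_{t+1}\|^2_{V_t}=\|z_t\|^2_{V_{t-1}}-\|e_t\|^2-2\langle e_t,\eta_t\rangle-\frac{2c}\Gamma\langle p_t,e_t\rangle+\zeta_t^\top L_t\zeta_t .$$
Since $3L_t\preceq\mathrm{Id}/(2c)$, the last term is at most
$$\frac12\|e_t\|^2+\frac c{2\Gamma^2}\|p_t\|^2+3\eta_t^\top L_t\eta_t .$$
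Take expectations and sum, using (2) and $\|z_1\|\le1$. Then multiply by $\Gamma/2$. ∎

**Combining the claims.** Expanding $\langle U_{t+1},z_{t+1}\rangle$ and telescoping gives
$$\sum_t\langle x_t^*,z_t\rangle=\langle U_{T+1},z_{T+1}\rangle+\sum_t\Big(c\langle p_t^*,e_t\rangle+\langle p_t^*,(\mathrm{Id}-cL_t)\zeta_t\rangle\Big).$$
The first term on the right is at most $\frac\Gamma2\|z_{T+1}\|^2_{V_T}+\frac1{2\Gamma}\|U_{T+1}\|^2_{V_T^{-1}}$. In the last inner product, the noise contributes mean zero, and the rest is at most
$$\frac\Gamma8\|e_t\|^2+\frac2\Gamma\|p_t^*\|^2+\frac c{2\Gamma}\big(\|p_t^*\|^2+\|p_t\|^2\big).$$
For the terms $c\langle p_t^*,e_t\rangle$, apply Claim 2 with $2\langle p_t^*-p_t,p_t\rangle\le\|p_t^*\|^2-\|p_t\|^2$, and then apply Claim 3. The total coefficient of $\|p_t\|^2$ is $(c/\Gamma)(\frac12-1+\frac14)<0$. The coefficient of $\|p_t^*\|^2$ is at most $4c/\Gamma$. Claim 1, multiplied by $8/\Gamma$, therefore yields
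$$\mathbb E\sum_t\Big(\langle x_t^*,z_t\rangle+\frac\Gamma8\|e_t\|^2\Big)\le4\Gamma d\iota+\frac{\Delta_0T}2+\frac8\Gamma+2+\mathbb E\sum_{t\in\mathcal R}(\Omega_t+\Delta_t^*).\tag{6}$$

The regret of a round $t\in\mathcal R$ equals
$$\Delta_t(I_t)-\Delta_t^*+\langle x_t^*,z_t\rangle-\langle x_t(I_t),z_t\rangle .$$
The coin in step 3 gives $\mathbb E_t\langle x_t(I_t),z_t\rangle^2\le2k\,\mathbb E_t\|e_t\|^2$. Hence
$$-\mathbb E_t\langle x_t(I_t),z_t\rangle\le\frac\Gamma8\mathbb E_t\|e_t\|^2+\frac{4k}\Gamma.\tag{7}$$

To bound $\Omega_t$, let $\nu$ be the maximum of $|\langle x_t(i),\xi\rangle|/\|x_t(i)\|_{V_{t-1}^{-1}}$ over the nonzero arms. It is the largest absolute value of at most $N$ standard Gaussians, so $\mathbb E\nu^2\le4\iota$. For every $J\in S_t$,
$$\sigma\langle x_t(J),\xi\rangle\le\frac\Gamma{2\kappa g}\sum_{i\in J}\|x_t(i)\|^2_{V_{t-1}^{-1}}+\frac{\nu^2\sigma^2\kappa gk}{2\Gamma}.$$
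Let $I_t^U$ be the set of $P_t^U$. Lemma 1 gives
$$\Omega_t\le\frac\Gamma2\mathrm{lev}_{V_{t-1}}(P_t^U)-\frac12\Delta_t(I_t^U)+\frac{2\iota\sigma^2\kappa gk}\Gamma .$$
Step 3 ensures $\mathrm{lev}_{V_{t-1}}(P_t^U)\le4\mathbb E_t\ell_t$ and $\mathbb E_t\Delta_t(I_t)\le(\Delta_t(I_t^U)+\Delta_0)/2$. Together with (2), (6) and (7), this bounds the expected regret of the rounds in $\mathcal R$ by
$$8\Gamma d\iota+\Delta_0T+\frac{(2\iota\sigma^2\kappa g+12)kT}\Gamma+2=\tilde O\Big(\Gamma d+\frac{kT}\Gamma\Big(cg+\frac{dH}c\Big)\Big).$$
Substitute $c$ and $\Gamma$, and add the wide rounds. ∎

### A.4 Proof of Lemma 2

**Construction.** Let $K=\lfloor n^{1/2-\varepsilon}\rfloor$ and $n_0=\lfloor n/4\rfloor$. Choose a random $2K$-subset of $[2n_0]$, and let $K_1,K_2$ be the numbers of its elements in the two halves. Then $\mathbb E|K_2-K|\le\sqrt K$, and $K_1,K_2\ge K/2$ with probability $1-o(1)$. Outside that event, complete the definitions below arbitrarily.

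Let $A\in\{\pm1\}^{n_0\times n}$ be uniformly random, except that it equals 1 on a random set of $K_1$ rows times a random set $\mathcal C$ of $K_2$ columns. Fix a constant $l$ with $\binom{\lceil K/2\rceil}{l}\ge k$. For each $l$-set of rows, take their entrywise product and divide it by $\sqrt n$.

Choose $\lfloor d/n\rfloor$ disjoint blocks of $n$ coordinates in $\mathbb R^d$, and place a copy of all these vectors in each block. These are the $a(i)$. Choose a block $j^*$ uniformly, and let $v$ be $\mathbf 1_{\mathcal C}/\sqrt{K_2}$ in that block. Let $J$ consist of $k$ arms of block $j^*$ that use only planted rows.

**Part (a).** On $\mathcal C$, every arm of $J$ has all entries equal to $n^{-1/2}$. In each other coordinate of the block, distinct arms of $J$ are uncorrelated. Thus $\mathbb E\|a(J)-k\beta v\|^2\le k\le k^2/n$, where $\beta=\sqrt{K_2/n}$. Markov's inequality proves (a).

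**Producing a hint.** Let $\gamma_0=1/\log n$ and $\bar v=\mathbf 1_{\mathcal C}/\sqrt{K_2}\in\mathbb R^n$. We claim that polynomial-time algorithms have advantage $o(1)$ in distinguishing the following two laws.

- *Planted:* $A$ is as above, and $h_0\sim\mathcal N(\gamma_0\sqrt K\,\bar v,\mathrm{Id}_n)$.
- *Null:* $A$ is uniform, and $h_0\sim\mathcal N(0,\mathrm{Id}_n)$ is independent of $A$.

Take a graph on $2n_0$ vertices that may contain a planted $2K$-clique, and form the $\pm1$ adjacency matrix between its two halves. Draw $h_0\sim\mathcal N(0,\mathrm{Id}_n)$. Mark each coordinate $i$ independently with probability
$$\min\Big(1,\ \tfrac12\exp\big(\gamma_0h_0(i)-\gamma_0^2/2\big)\Big).$$
The marginal marking probability is $\pi=1/2-o(1)$, so at least $n_0$ coordinates are marked with probability $1-o(1)$. Put the $n_0$ adjacency columns at uniformly random distinct marked positions, and fill the other columns with uniform signs. If the graph has no planted clique, this gives the null law up to $o(1)$.

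If it has one, then $\mathcal C$ is a uniform $K_2$-subset of the marked positions. Compare this with the experiment that first chooses $\mathcal C$ uniformly and then conditions its coordinates on being marked. Given $K_2$ and the number of marks, the two experiments have the same law. The numbers of marks are $\mathrm{Bin}(n,\pi)$ and $K_2+\mathrm{Bin}(n-K_2,\pi)$, whose total variation distance is $O(K/\sqrt n)=o(1)$.

In the second experiment, the coordinates of $h_0$ outside $\mathcal C$ are standard Gaussians. Those in $\mathcal C$ have density proportional to $\min(2,e^{\gamma_0x-\gamma_0^2/2})e^{-x^2/2}$, which is within $e^{-\Omega(\log^2n)}$ of $\mathcal N(\gamma_0,1)$ in total variation. Finally, replacing the mean $\gamma_0\sqrt{K_2}\,\bar v$ by $\gamma_0\sqrt K\,\bar v$ costs at most $\gamma_0\,\mathbb E|\sqrt{K_2}-\sqrt K|\le\gamma_0$. Assumption 2 proves the claim.

Let $b=\gamma/(\gamma_0\sqrt K)=o(1)$. Set $h_i=bh_0+\xi_i$ for $i=1,2,3$, where $(\xi_1,\xi_2,\xi_3)$ is centered Gaussian with covariance $(\mathrm{Id}_3-b^2\mathbf 1\mathbf 1^\top)\otimes\mathrm{Id}_n$. Given $A$ and the planted sets, the three vectors are independent. Their law is $\mathcal N(\gamma\bar v,\mathrm{Id})$ in the planted case and $\mathcal N(0,\mathrm{Id})$ in the null case.

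**Part (b).** Given an algorithm as in (b), we build a test. Form the arms from $A$, draw $j^*$, and let $h$ equal $h_3$ on block $j^*$ and fresh standard Gaussians elsewhere. Run the algorithm. Accept if it returns a heavy set, or if it returns $Q$ with
$$\|Q\|_F^2\le dn^{-5\varepsilon}\qquad\text{and}\qquad h_1^\top Q_{j^*}h_2\ge\gamma^2/100,$$
where $Q_{j^*}$ is the diagonal block $j^*$ of $Q$.

Under the null law, the products are distinct characters evaluated at $n$ independent uniform columns. Let $s=\lfloor n/\log^5n\rfloor$. By Lemma 4 and the orthogonality of the blocks, with probability $1-o(1)$ we have $\|a(B)\|^2\le2|B|$ for all $|B|\le s$. Splitting a larger set into pieces gives $\|a(B)\|^2\le8|B|^2/s$. So no heavy set exists.

Also, under the null law $Q$ is independent of $(j^*,h_1,h_2)$. If $Q$ meets the norm bound, then
$$\mathbb E\big[(h_1^\top Q_{j^*}h_2)^2\mid Q\big]\le\frac{\|Q\|_F^2}{\lfloor d/n\rfloor}\le2n^{1-5\varepsilon}=o(\gamma^4).$$
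The test thus accepts with probability $o(1)$ under the null law, and hence also under the planted law.

Under the planted law, suppose $Q$ meets the norm bound and $v^\top Qv\ge1/100$. By symmetry of the noise in $h_2$, we have $\bar v^\top Q_{j^*}h_2\ge\gamma/100$ with probability at least $1/2$. Given this, symmetry of the noise in $h_1$ makes the test accept with probability at least $1/2$. So the algorithm succeeds with at most four times the acceptance probability, which is $o(1)$. ∎

### A.5 Proof of Theorem 2

We prove the bound with $5\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1/10$. Apply Lemma 2 with $n=\lfloor g\rfloor$, and set
$$E=\lceil2\sqrt d/\gamma\rceil,\qquad s^2=\frac{d\,n^{1-6\varepsilon}}{kT}.$$
For large $d$, the assumption $T\ge d^3$ gives $2\sqrt d\,s\le1$ and $Es^2k\le1/2$.

**The environment.** Draw $\theta\sim\mathcal N(0,\mathrm{Id}_d)$, and let $\theta^*=\theta/(2\sqrt d)$. There are $E$ epochs of $\lfloor T/E\rfloor$ rounds, and any remaining rounds have zero features. Epoch $b$ will produce two vectors $Z_b$ and $Y_b$. Put
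$$\lambda_b=1+\frac{2(b-1)}E,\qquad \mu_b=\frac1{E\lambda_b}\sum_{b'<b}(Z_{b'}+Y_{b'}).$$

At the start of epoch $b$, draw $Z_b\sim\mathcal N(\theta,E\,\mathrm{Id})$ and a fresh sample $(a,v,J)$ from Lemma 2. Let $\bar Z=Z_b-\mu_b$ and $u=\bar Z/\|\bar Z\|$. Draw a uniformly random orthogonal matrix $O$ subject to $Ov=u$. The features are
$$x_t(i)=2\sqrt d\,s\,D_tO\,a(i).$$
In the first round of the epoch, $D_t$ is the orthogonal projection onto $\mu_b^\perp$. A group $B$ gives the normalized observation $\langle\phi_B,\theta\rangle+\eta_B$, where $\phi_B=sD_tO\,a(B)/\sqrt{|B|}$ and $\eta_B\sim\mathcal N(0,1)$. After each round, set
$$D_{t+1}=D_t-E\sum_B\phi_B\phi_B^\top .$$
Since $\sum_B\phi_B\phi_B^\top\preceq s^2kD_t^2$, induction gives $0\preceq D_t/2\preceq D_{t+1}\preceq D_t\preceq\mathrm{Id}$. Thus all features have norm at most 1, and $D_t\mu_b=0$.

List the observations of the epoch in order as $y_j=\langle\phi_j,\theta\rangle+\eta_j$. The matrices $W_j=\mathrm{Id}-E\sum_{i\le j}\phi_i\phi_i^\top$ are positive definite by the same induction. At the end of the epoch, the environment sets
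$$Y_b=\theta+E\sum_j\phi_j\eta_j+\zeta,\qquad \zeta\sim\mathcal N(0,EW_{\mathrm{last}}).$$
For each $\theta$ with $\|\theta^*\|\le1$, this is a valid environment in the sense of Section 2.

**Claim 4.** The joint law is unchanged if $Y_b\sim\mathcal N(\theta,E\,\mathrm{Id})$ is drawn at the start of the epoch and the observations are generated by
$$y_j=\phi_j^\top W_{j-1}^{-1}\Big(Y_b-E\sum_{i<j}\phi_iy_i\Big)+\sqrt{1-E\,\phi_j^\top W_{j-1}^{-1}\phi_j}\ \xi_j,\tag{8}$$
where the $\xi_j$ are fresh standard Gaussians.

*Proof.* The square root is real because $W_j\succ0$. In the new process, define $\eta_j=y_j-\langle\phi_j,\theta\rangle$ and $\zeta_j=Y_b-\theta-E\sum_{i\le j}\phi_i\eta_i$. Condition on $\theta$, the earlier epochs, $Z_b$, $(a,v,J)$, $O$, the learner's coins, and the first $j-1$ observations. Suppose inductively that $\zeta_{j-1}\sim\mathcal N(0,EW_{j-1})$. Equation (8) reads
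$$\eta_j=\phi_j^\top W_{j-1}^{-1}\zeta_{j-1}+\sqrt{1-E\,\phi_j^\top W_{j-1}^{-1}\phi_j}\ \xi_j .$$
So $\eta_j$ is standard Gaussian, and its covariance with $\zeta_{j-1}$ is $E\phi_j$. It follows that $\zeta_j=\zeta_{j-1}-E\phi_j\eta_j$ is independent of $\eta_j$ and has law $\mathcal N(0,EW_j)$. The noises and the final $\zeta$ therefore have the same law as in the original process. ∎

Let $\mathcal H_b$ contain the transcript, the learner's coins, and the variables $(Z,Y,a,v,J,O)$ of all epochs before $b$. Equation (8) does not involve $\theta$. So $\mathcal H_b$ depends on $\theta$ only through the independent Gaussian observations $Z_{b'},Y_{b'}$ with $b'<b$. With $\bar Y=Y_b-\mu_b$, we obtain
$$\theta\mid\mathcal H_b\sim\mathcal N(\mu_b,\mathrm{Id}/\lambda_b),\qquad \mu_{b+1}-\mu_b=\frac{\bar Z+\bar Y}{E\lambda_{b+1}}.\tag{9}$$
Given $\mathcal H_b$, the vectors $\bar Z$ and $\bar Y$ are centered and jointly Gaussian. Each has covariance $\omega^2\mathrm{Id}$, where $\omega^2=E+1/\lambda_b$, and their coordinatewise correlation is $\varrho=1/(\lambda_bE+1)$.

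For a round $t$ of epoch $b$, let $w=D_t\bar Y/\|\bar Y\|$.

**Claim 5.** For a uniformly random round $t$ of the $E$ epochs, with probability $1-o(1)$ the set $I_t$ is not heavy and
$$1-u^\top D_tu+\langle u,w\rangle^2<1/100 .\tag{10}$$

*Proof.* We construct an algorithm for Lemma 2(b). It receives $(a,h)$, draws $t$, and simulates all epochs before the epoch $b$ of $t$ by itself.

Given $\mathcal H_b$, the direction $u$ is uniform. Hence $O$ is a uniform orthogonal matrix, independent of $(a,v,J)$ and of $\|\bar Z\|$. Conditional on all of these,
$$\frac{O^\top\bar Y}{\omega\sqrt{1-\varrho^2}}\sim\mathcal N(\gamma'v,\mathrm{Id}),\qquad \gamma'=\frac{\varrho\|\bar Z\|}{\omega\sqrt{1-\varrho^2}}\le\frac{\|\bar Z\|}{\omega E}.$$
The algorithm draws $O$ and $\|\bar Z\|$. Except with probability $e^{-\Omega(d)}$, we have $\gamma'\le2\sqrt d/E\le\gamma$. It can then obtain $\bar Y$ by scaling $h$, adding Gaussian noise and applying $O$. Using (8), it runs the learner until $I_t$ is chosen. This reproduces the true joint law without using $v$.

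If $I_t$ or an earlier group of the epoch is heavy, the algorithm outputs that set. Otherwise, each earlier round of the epoch satisfies
$$\sum_B\|\phi_B\|^2\le s^2\Lambda(m+k/n)\le2s^2\Lambda k/n,$$
because $n\le k/m$. Therefore $\operatorname{tr}(\mathrm{Id}-D_t)\le1+2\Lambda dn^{-6\varepsilon}$. In this case the algorithm outputs
$$Q=O^\top(\mathrm{Id}-D_t+ww^\top)O .$$
We have $\|Q\|_F\le\sqrt{\operatorname{tr}(\mathrm{Id}-D_t)}+1$, so $\|Q\|_F^2\le dn^{-5\varepsilon}$ for large $d$. The left side of (10) equals $v^\top Qv$. The claim now follows from Lemma 2(b). ∎

**The regret.** Call round $t$ *good* if the conclusions of Claim 5 and Lemma 2(a) hold, and both $\|\bar Z\|$ and $\|\bar Y\|$ lie in $[0.9\,\omega\sqrt d,\ 1.1\,\omega\sqrt d]$. The expected fraction of good rounds within the epochs is $1-o(1)$. In a good round, (10) gives
$$\langle u,D_t(\bar Z+\bar Y)\rangle\ge0.99\|\bar Z\|-0.1\|\bar Y\|\ge0.78\,\omega\sqrt d .$$
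Since $I_t$ is not heavy and $k\ge n$, we also have
$$\|a(J)-a(I_t)-k\beta v\|\le3k\sqrt{\Lambda/n}=o(k\beta).$$

Goodness is determined by $\mathcal H_{b+1}$. By (9) and $D_t\mu_b=0$, the expected regret of a good round given $\mathcal H_{b+1}$ is at least
$$\frac s{E\lambda_{b+1}}\big\langle O(a(J)-a(I_t)),\,D_t(\bar Z+\bar Y)\big\rangle\ \ge\ \frac{sk\beta}5\sqrt{\frac dE},$$
where we used $\lambda_{b+1}\le3$ and $\omega\ge\sqrt E$. Every other round has nonnegative regret, and the epochs cover at least $T/2$ rounds. Since $\beta\ge n^{-1/4-\varepsilon}$ and $E\le3\sqrt d/\gamma$,
$$\mathbb E[R(T)]=\Omega\Big(Tsk\,n^{-1/4-\varepsilon}\,d^{1/4}\gamma^{1/2}\Big)=\Omega\Big(d^{3/4}n^{3/8-9\varepsilon/2}\sqrt{kT}\Big).$$

Finally, $R(T)\le2kT\|\theta^*\|$, so the event $\|\theta^*\|>1$ contributes only $kTe^{-\Omega(d)}$ to this expectation. Hence, for large $d$, some fixed $\theta^*$ in the unit ball gives expected regret at least $d^{3/4}g^{3/8-5\varepsilon}\sqrt{kT}$. ∎
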